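# Convex quadratic programming with low-dimensional separable constraints in O(n) Hessian multiplications and O(n²) exact arithmetic operations per digit

Claude

*Autonomous unpublished manuscript*

**Abstract** In exact arithmetic, the conjugate gradient method minimizes a strictly convex quadratic function of $n$ variables with $n$ Hessian multiplications and $O(n^2)$ other operations, whatever the spectrum. We show that a constant multiple of this cost suffices, in expectation, for each digit of accuracy under separable convex constraints. The constraint sets are assumed to be compact, of bounded dimension, and given by self-concordant barriers with bounded parameter and known approximate centers. The Hessian may be singular. Each stage of the algorithm solves one fixed linear system for $O(\sqrt n)$ right-hand sides, using a block Krylov representation of the inverse. Linear equality constraints can be included up to a prescribed tolerance. In particular, a feasible linear program with $n$ bounded variables and $O(n)$ nonzero coefficients can be solved to relative error and infeasibility $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ expected operations. All bounds count exact real operations, not bit operations.

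## 1 Introduction

This paper concerns the cost of solving

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx,\qquad \Omega=\Omega_1\times\dots\times\Omega_s, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and is available only through matrix–vector multiplication. The sets $\Omega_i\subset\mathbb R^{\ell_i}$ are compact, convex, and of bounded dimension. Intervals give box constraints, and discs arise in contact problems with Tresca friction.

Without constraints and with $A$ positive definite, the conjugate gradient method has two guarantees. One depends on the condition number. The other says that $n$ multiplications by $A$ and $O(n^2)$ further operations always suffice [11].

Dostál and Kozubek [7] obtained a guarantee of the first kind for separable convex constraints. Their MPGP algorithm runs conjugate gradients on faces and changes faces by gradient projections; see [14] for recent developments. They point out that their estimates take no account of the speedup offered by conjugate gradients, and that with curved constraints even the correct active set does not make the problem linear. We ask whether the second guarantee, which does not involve the spectrum, nevertheless survives the constraints.

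Interior point methods [22] need $O(\sqrt n)$ Newton steps per digit. If each step is computed by conjugate gradients, one digit costs $O(n^{3/2})$ multiplications and $O(n^{5/2})$ other operations. Another line of research, which goes back to Karmarkar [12], maintains an approximate inverse. It led to algorithms running in about the current time for matrix multiplication, both for linear programs [5] and for separable convex constraints [17]. The recent preprint [26] attains $\tilde O(n^\omega)$ for linear programs, where $\omega$ is the exponent of matrix multiplication. It also works in exact arithmetic and combines expensive inversions with many cheap iterations.

These $n^\omega$ bounds do not improve on sparse input. Better bounds are known for programs with few equality constraints [16] or small treewidth [6], and for certain sparse regression problems [9]. For general sparse *linear systems*, even the bit complexity is now nearly quadratic [13], following the work of Peng and Vempala [23]. To our knowledge, no quadratic bound was known for general sparse linear or quadratic programs, even in exact arithmetic.

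We prove that, under the assumptions of Section 2, the gap function of (1) can be reduced by a factor $\varepsilon$ with an expected

$$O\big(n\log(1/\varepsilon)\big)\ \text{multiplications by }A\quad\text{and}\quad O\big(n^2\log(1/\varepsilon)\big)\ \text{other operations}.$$

The constants depend only on the dimensions of the blocks and on their barriers. For matrices with $O(n)$ nonzero entries, the methods based on matrix multiplication would reach this exponent only if $\omega=2$.

The proof has three ingredients. The first is a wide neighborhood of the central path, in the spirit of [20], which is defined for arbitrary convex sets and behaves well under averaging.

The second is the main new device. It is a Peaceman–Rachford iteration [19] with two rates, which halves the path parameter using $O(\sqrt s)$ solves with one fixed matrix. The few blocks on which the iterate grows large are updated $O(\sqrt s)$ times as often as the others. Splitting methods have been applied to barrier subproblems before [18], and the averaging argument is of a familiar type [10]. Counting exceptional coordinates by an energy recalls width reduction [4], and a related use of several rates occurs in [2].

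The third ingredient is the block Krylov inverse of Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [8]. It makes $O(\sqrt n)$ successive solves with one matrix as cheap as a constant number of conjugate gradient runs.

Section 2 fixes the assumptions, and Section 3 introduces the neighborhood. Section 4 describes one stage of the algorithm, which is analyzed in Section 5. Section 6 treats the linear systems and proves the main result, Theorem 2. Section 7 adds equality constraints, and Section 8 discusses the limitations.

## 2 Notations and preliminaries

We write $x_i\in\mathbb R^{\ell_i}$ for the $i$-th block of $x\in\mathbb R^n$, and $x_{\mathcal I}$ for the blocks with indices in $\mathcal I$. The Euclidean norm is $\|\cdot\|$, and $|x|=\sum_i\|x_i\|$. Arithmetic operations on real numbers, square roots, comparisons, and random bits have unit cost.

We make two assumptions.

**(A1)** Each $\Omega_i$ is compact and convex with nonempty interior, and $\ell_i\le\ell$. It has a $\nu$-self-concordant barrier $\varphi_i$, $\nu\ge1$, whose gradient and Hessian can be evaluated in $O(1)$ operations.

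For $u\in\operatorname{int}\Omega_i$, put $\|h\|_u=(h^T\nabla^2\varphi_i(u)h)^{1/2}$, and let $\|\cdot\|_u^*$ be the dual norm.

**(A2)** We are given $x^0\in\operatorname{int}\Omega$ with $\|\nabla\varphi_i(x_i^0)\|^*_{x_i^0}\le 1/2$ for all $i$.

For an interval, ball, or ellipsoid described by a convex quadratic inequality $h_i\le0$, we can take $\varphi_i=-\log(-h_i)$, $\nu=1$, and the center as $x_i^0$. The constants in $O(\cdot)$ depend only on $\ell$, $\nu$, and the evaluation cost in (A1). In particular, $s\le n=O(s)$.

We use the following standard facts [21, Sections 4.1–4.2]. If $u,u'\in\operatorname{int}\Omega_i$ and $z\in\Omega_i$, then

$$\|h\|_u\le1\ \Longrightarrow\ u+h\in\Omega_i, \tag{2}$$

$$\|\nabla\varphi_i(u)\|_u^*\le\sqrt\nu,\qquad \nabla\varphi_i(u)^T(z-u)\le\nu, \tag{3}$$

$$(\nabla\varphi_i(u')-\nabla\varphi_i(u))^T(u'-u)\ge\frac{\|u'-u\|_u^2}{1+\|u'-u\|_u}\ge\|u'-u\|_u-1. \tag{4}$$

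The sum of $\varphi_i$ and a convex quadratic function is self-concordant. Suppose that its Newton decrement at $u$ is $\lambda<1$. Then the minimizer is within $\lambda/(1-\lambda)$ of $u$ in the norm given by the Hessian of the sum at $u$. Moreover, a Newton step gives an interior point with decrement at most $(\lambda/(1-\lambda))^2$.

**Lemma 1** *If $u\in\operatorname{int}\Omega_i$ and $z\in\Omega_i$, then*

$$\|z-u\|_u+\nabla\varphi_i(u)^T(z-u)\le4\nu. \tag{5}$$

*Proof* Let $u'=(u+z)/2$. By (3), $\nabla\varphi_i(u')^T(z-u)\le2\nu$. By (4),

$$(\nabla\varphi_i(u')-\nabla\varphi_i(u))^T(z-u)\ge\|z-u\|_u-2.$$

Hence the left side of (5) is at most $2\nu+2\le4\nu$. ∎

## 3 Gap function and a quantitative refinement of the optimality conditions

We measure the error at $x\in\Omega$ by the gap function

$$\gamma(x)=\max_{z\in\Omega}\nabla f(x)^T(x-z).$$

If $\hat x$ solves (1), then convexity and the optimality of $\hat x$ give

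$$\tfrac12(x-\hat x)^TA(x-\hat x)\le f(x)-f(\hat x)\le\gamma(x). \tag{6}$$

We refine the gap by a term that penalizes closeness to the boundary. For $u\in\operatorname{int}\Omega_i$ and $z\in\Omega_i$, let

$$D_i(u,z)=\sup_\psi\frac{\psi(z)}{\psi(u)},$$

where $\psi$ ranges over the nonzero affine functions that are nonnegative on $\Omega_i$. For full vectors, put $D(x,z)=\sum_iD_i(x_i,z_i)$.

**Lemma 2** *The function $D_i(\cdot,z)$ is convex and at least one, and*

$$D_i(u,z)-1\le\|z-u\|_u\le4\nu D_i(u,z). \tag{7}$$

*If $v\in\Omega_i$ and $0<\theta\le1$, then*

$$D_i(\theta u+(1-\theta)v,z)\le D_i(u,z)/\theta. \tag{8}$$

*Proof* Each function $u\mapsto\psi(z)/\psi(u)$ is convex, and $\psi=1$ is admissible. Inequality (8) follows from $\psi(\theta u+(1-\theta)v)\ge\theta\psi(u)$.

For (7), we may assume that $\rho=\|z-u\|_u>0$. By (2), $u-(z-u)/\rho\in\Omega_i$. Evaluating $\psi$ at this point gives $\psi(z)\le(1+\rho)\psi(u)$, which proves the left inequality.

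Now let $h=(z-u)/D_i(u,z)$. Then $u+h\in\Omega_i$. Every admissible $\psi$ satisfies

$$\psi(u-h)\ge\psi(u)-\psi(z)/D_i(u,z)\ge0,$$

so $u-h\in\Omega_i$ as well. Adding (5) for these two points gives $\|h\|_u\le4\nu$. ∎

For $\mu>0$, let $\mathcal N(\mu)$ be the set of all $x\in\operatorname{int}\Omega$ such that

$$\nabla f(x)^T(x-z)+\mu D(x,z)\le16\nu s\mu\qquad\text{for all }z\in\Omega. \tag{9}$$

Thus $x\in\mathcal N(\mu)$ implies $\gamma(x)\le16\nu s\mu$. The function $D$ is used only in the analysis and is never evaluated.

**Lemma 3** *Let $G=\sum_i\|(\nabla f(x^0))_i\|^*_{x_i^0}$. Then $\|z_i-x_i^0\|_{x_i^0}\le8\nu$ for all $z\in\Omega$ and all $i$, and*

$$G\le\gamma(x^0)\le8\nu G.$$

*If $G>0$, then $x^0\in\mathcal N(2G/s)$.*

*Proof* The first assertion follows from (5) and (A2). It gives the upper bound on $\gamma(x^0)$, and (2) gives the lower bound. By (7), $D(x^0,z)\le9\nu s$. For $\mu=2G/s$, the left side of (9) is therefore at most $13\nu s\mu$. ∎

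## 4 The two-rate algorithm

A *stage* takes a point $u\in\mathcal N(\mu)$ and returns a point of $\mathcal N(\mu/2)$. We first normalize the problem. Choose a block diagonal matrix $W$ with $W_i^T\nabla^2\varphi_i(u_i)W_i=I$, replace the variable by $u+Wx$, and divide the cost function by $\mu$. Its gradient becomes $g+Mx$, where

$$g=W^T\nabla f(u)/\mu,\qquad M=W^TAW/\mu.$$

The local norms and the functions $D_i$ are invariant under this substitution, and we keep the old names for the transformed sets and barriers.

In Sections 4 and 5 we therefore assume that $\nabla^2\varphi_i(0)=I$ and $0\in\mathcal N(1)$. Each $\Omega_i$ then contains the unit ball. From (7) and (9) we get

$$-g^Tz\le16\nu s-\frac{|z|}{4\nu}\quad(z\in\Omega),\qquad |g|\le16\nu s. \tag{10}$$

The second inequality follows from the first by taking $z_i=-g_i/\|g_i\|$, with $z_i=0$ if $g_i=0$.

The algorithm uses two kinds of steps. The *local step* is an approximate proximal step for one barrier.

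**Lemma 4** *Given $v\in\mathbb R^{\ell_i}$, one can find $y\in\operatorname{int}\Omega_i$ with*

$$\|y-v+\nabla\varphi_i(y)\|_y^*\le1/5 \tag{11}$$

*in $O(\log(2+\|v\|))$ operations.*

*Proof* Consider $J=\vartheta Q+\varphi_i$, where $\vartheta>0$ and $Q$ is quadratic with Hessian $I$. Suppose that the Newton decrement at the current point is at most $0.1$. Multiply $\vartheta$ by $1+\theta$, where $|\theta|\le1/(10\sqrt\nu)$. The new gradient is $(1+\theta)\nabla J-\theta\nabla\varphi_i$, and the new Hessian is at least $0.9$ times the old one. By (3), the new decrement is at most $0.21/\sqrt{0.9}<0.23$. One Newton step brings it below $0.1$ again.

Start with $y=0$, $Q(y)=\frac12\|y\|^2$, and $\vartheta=100\nu$, where the decrement is at most $0.1$. Decrease $\vartheta$ in the above manner to $\vartheta_0=(10+10\|v\|)^{-2}$. Then replace $Q$ by $\frac12\|y\|^2-v^Ty$. This adds at most $\sqrt{\vartheta_0}\|v\|\le0.1$ to the decrement, and one Newton step restores the bound. Finally, increase $\vartheta$ to one. All this takes $O(\log(2+\|v\|))$ steps.

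Now $J$ is strongly convex with modulus one, so its minimizer has norm at most $\|\nabla J(0)\|\le\|v\|+\sqrt\nu$. The current point and all further Newton iterates thus satisfy $\|y\|\le\|v\|+\sqrt\nu+1$.

If $\|h\|_y=1$, then $y\pm h\in\Omega_i$. Adding (5) for these two points, with $u=0$, gives

$$\|h\|\le\rho:=4\nu+\sqrt\nu\,\|y\|.$$

Hence $\nabla^2J(y)\preceq(1+\rho^2)\nabla^2\varphi_i(y)$, and the left side of (11) is at most $\sqrt{1+\rho^2}$ times the decrement. A further $O(\log(2+\|v\|))$ Newton steps yield (11). ∎

Given a *state* $w\in\mathbb R^n$, apply Lemma 4 to each block with $v=w_i-g_i$. Denote the resulting vector by $y=y(w)$, and put

$$t=y-w,\qquad a=a(w)=y+t. \tag{12}$$

The *linear step* computes

$$x=(I+M)^{-1}a,\qquad d=x-Mx=Ra,\qquad R=2(I+M)^{-1}-I. \tag{13}$$

Repeatedly replacing $w$ by $d$ would be an inexact Peaceman–Rachford iteration. The average of $x-y$ would then be proportional to the last state divided by the number of steps. This is small after $O(\sqrt s)$ steps, except on blocks where the state has grown large.

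We therefore maintain a set $\mathcal F$ of *fast* blocks, and call its complement $\mathcal S$ the set of *slow* blocks. A block becomes fast when its state reaches a threshold. The parameters are

$$\delta=\frac1{20\nu},\qquad q=\big\lceil\delta^{-1}\sqrt{84\nu s}\,\big\rceil=O(\sqrt s). \tag{14}$$

**Algorithm 1** One stage for the normalized problem.

*Step 0. {Initialization.}* Set $w=0$, $\bar a=0$, $\tau=0$, and $\mathcal F=\emptyset$.

While $\tau<q$, perform the *cycle* consisting of Steps 1–4.

*Step 1. {Fast blocks.}* Set $w^0=w$. For $j=0,\dots,q-1$, set

$$a^j=a(w^j),\qquad w^{j+1}_{\mathcal F}=(Ra^j)_{\mathcal F},\qquad w^{j+1}_{\mathcal S}=w_{\mathcal S}.$$

*Step 2. {Slow blocks.}* Set

$$\tilde a=\frac1q\sum_{j=0}^{q-1}a^j,\qquad w'_{\mathcal S}=(R\tilde a)_{\mathcal S},\qquad w'_{\mathcal F}=w^q_{\mathcal F}.$$

*Step 3. {Steplength.}* Find the largest $\eta\le\min\{1,q-\tau\}$ such that $\|w_i+\eta(w_i'-w_i)\|\le\delta q$ for all $i\in\mathcal S$. Set

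$$w\leftarrow w+\eta(w'-w),\qquad \tau\leftarrow\tau+\eta,\qquad \bar a\leftarrow\bar a+(\eta/q)\tilde a.$$

*Step 4. {Expansion of the fast set.}* Move each $i\in\mathcal S$ with $\|w_i\|=\delta q$ to $\mathcal F$, and reset its state to $w_i=0$.

*Step 5. {Return, after the last cycle.}* Set $x^+=\frac45(I+M)^{-1}\bar a$.

At the beginning of each cycle, all slow blocks have norm less than $\delta q$, so $\eta>0$. Finding $\eta$ requires one scalar quadratic equation for each slow block.

## 5 Error bounds

We begin with relations that hold for every state.

**Lemma 5** *Let $w\in\mathbb R^n$, and define $y,t,a,x,d$ by (12) and (13). Then*

$$(g+t)^T(y-z)\le5\nu s-\tfrac45D(y,z)\qquad(z\in\Omega), \tag{15}$$

$$d-w=2(x-y),\qquad \|d\|^2-\|w\|^2=4(y^Tt-x^TMx)\le\delta^2q^2. \tag{16}$$

*Proof* By (11), $g_i+t_i$ differs from $-\nabla\varphi_i(y_i)$ by at most $1/5$ in the dual norm at $y_i$. Thus (5) and (7) give

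$$(g_i+t_i)^T(y_i-z_i)\le4\nu-\tfrac45\|z_i-y_i\|_{y_i}\le5\nu-\tfrac45D_i(y_i,z_i).$$

Summation proves (15).

The identities in (16) follow from $w=y-t$, $d=x-Mx$, and $y+t=x+Mx$. Using (15) with $z=0$ and (10) with $z=y$, we get

$$y^Tt=(g+t)^Ty-g^Ty\le21\nu s.$$

Since $M$ is positive semidefinite and $84\nu s\le\delta^2q^2$, the inequality in (16) follows. ∎

In a cycle with steplength $\eta$, give each of the states $w^0,\dots,w^{q-1}$ the weight $\eta/q^2$. These weights sum to one at termination. We write $\langle\cdot\rangle$ for the resulting average and put $\bar x=\langle x\rangle$, $\bar y=\langle y\rangle$. Then $\bar a=\langle a\rangle$ and $x^+=\frac45\bar x$.

**Lemma 6** *Algorithm 1 stops after at most $2q+1$ cycles, and $\mathcal F$ never has more than $q$ elements. All states in Step 1 satisfy $\|w^j\|\le2\delta q^2$. Moreover,*

$$\bar x^TM\bar x\le\langle y^Tt\rangle,\qquad \|\bar x_i-\bar y_i\|\le\delta\quad(i=1,\dots,s). \tag{17}$$

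*Proof* Define the energy

$$E(w)=\|w_{\mathcal S}\|^2+\frac1q\|w_{\mathcal F}\|^2.$$

Consider one cycle and write $d^j=Ra^j$. On the slow blocks, $w^j=w$ and $w'$ is the mean of the $d^j$. On the fast blocks, $d^j=w^{j+1}$. Convexity on the former and telescoping on the latter give

$$E(w')-E(w)\le\frac1q\sum_{j=0}^{q-1}\big(\|d^j\|^2-\|w^j\|^2\big).$$

Since $E$ is convex, Step 3 changes the energy by at most $\eta$ times the right side. Each transfer in Step 4 lowers it by $\delta^2q^2$. Summing over the completed cycles and using (16), we obtain, after any cycle,

$$E(w)+\delta^2q^2\,\#\mathcal F\le\sum_{\text{cycles}}\frac\eta q\sum_{j=0}^{q-1}\big(\|d^j\|^2-\|w^j\|^2\big)\le\delta^2q^2\tau\le\delta^2q^3. \tag{18}$$

It follows that

$$\#\mathcal F\le q,\qquad \|w_{\mathcal S}\|^2\le\delta^2q^3,\qquad \|w_{\mathcal F}\|\le\delta q^2. \tag{19}$$

Each cycle except possibly the last either has $\eta=1$ or enlarges $\mathcal F$. Hence there are at most $2q+1$ cycles.

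Within Step 1, (16) and (19) give

$$\|w_{\mathcal F}^{j+1}\|^2\le\|d^j\|^2\le\|w_{\mathcal F}^j\|^2+2\delta^2q^3.$$

Thus $\|w^j_{\mathcal F}\|^2\le3\delta^2q^4$, and $\|w^j\|\le2\delta q^2$.

At termination, the sum in (18) equals $4q\langle y^Tt-x^TMx\rangle$, and (18) shows that it is nonnegative. Since $\bar x^TM\bar x\le\langle x^TMx\rangle$, this proves the first part of (17).

For the second part, (16) gives

$$2q(\bar x_i-\bar y_i)=\sum_{\text{cycles}}\frac\eta q\sum_{j=0}^{q-1}(d_i^j-w_i^j).$$

A cycle in which block $i$ is slow contributes $\eta(w_i'-w_i)$. These contributions add up to the last value of $w_i$ as a slow block, which has norm at most $\delta q$.

A cycle in which the block is fast contributes $\eta(w_i'-w_i)/q$. Because of the reset in Step 4, these contributions, if there are any, add up to the final value of $w_i/q$. By (19), its norm is also at most $\delta q$. Hence $2q\|\bar x_i-\bar y_i\|\le2\delta q$. ∎

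We can now show that a stage halves the path parameter.

**Theorem 1** *Assume (A1). For the normalized problem with $0\in\mathcal N(1)$, Algorithm 1 returns $x^+\in\mathcal N(1/2)$. It can be implemented with $O(\sqrt s)$ solves with the matrix $I+M$. Apart from these solves, it needs $O(s^2)$ operations and $O(s)$ storage.*

*Proof* Fix $z\in\Omega$ and consider the convex function

$$\Gamma(x)=(g+Mx)^T(x-z).$$

Let $e=\bar x-\bar y$. Averaging $x+Mx=y+t$ gives $M\bar x=\langle t\rangle-e$. Using (17), then (15) with the convexity of $D(\cdot,z)$, and finally (10), we get

$$\begin{aligned}
\Gamma(\bar x)&\le g^T(\bar y+e-z)+\langle y^Tt\rangle-z^T(\langle t\rangle-e)\\
&=\big\langle(g+t)^T(y-z)\big\rangle+(g+z)^Te\\
&\le5\nu s-\tfrac45D(\bar y,z)+\delta(|g|+|z|)\\
&\le6\nu s-\tfrac45D(\bar y,z)+\frac{|z|}{20\nu}.
\end{aligned}$$

By (10), $\Gamma(0)\le16\nu s-|z|/(4\nu)$. In the following convex combination the coefficient of $|z|$ is negative, so

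$$\Gamma(x^+)\le\tfrac45\Gamma(\bar x)+\tfrac15\Gamma(0)\le8\nu s-\tfrac{16}{25}D(\bar y,z).$$

Now $x^+=\frac45\bar y+\frac15(4e)$. Here $\bar y\in\operatorname{int}\Omega$, and $4e\in\Omega$ because $\|4e_i\|\le4\delta<1$. Thus $x^+\in\operatorname{int}\Omega$, and (8) gives $D(\bar y,z)\ge\frac45D(x^+,z)$. Since $64/125>1/2$,

$$\Gamma(x^+)+\tfrac12D(x^+,z)\le8\nu s.$$

This is (9) with $\mu=1/2$.

To implement the algorithm, store the principal submatrix $R_{\mathcal F\mathcal F}$, which has $O(q^2)=O(s)$ entries. As $R$ is symmetric, adding a block to $\mathcal F$ takes at most $\ell$ solves.

During a cycle, $a^j_{\mathcal S}$ does not depend on $j$. We compute it once and obtain $R_{\mathcal F\mathcal S}a^0_{\mathcal S}$ by one solve. Each repetition in Step 1 then needs at most $q$ local steps and one product with $R_{\mathcal F\mathcal F}$. Step 2 takes one more solve.

By Lemmas 4 and 6 and (10), a local step costs $O(\log(2s))$ operations. A cycle therefore costs two solves and $O(q^3+(s+q^2)\log(2s))=O(s^{3/2})$ other operations. The numbers of cycles and of transfers to $\mathcal F$ are both $O(\sqrt s)$. ∎

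## 6 Bound on the cost of the linear systems

The right-hand sides in Algorithm 1 become known one after another, so they cannot be processed as a batch. However, the matrix is fixed, and we can use the representation of its inverse from [8]. The next two lemmas are the positive definite case of that construction, combined with classical methods for block Hankel matrices [1, 15]. We include proofs to establish the precise operation counts.

Let $B$ be symmetric positive definite of order $kp$. Put

$$V=[I_p,\dots,I_p]^T\in\mathbb R^{kp\times p},\qquad \Delta=\operatorname{diag}(\theta_1I_p,\dots,\theta_kI_p),$$

$$\hat B=\Delta B\Delta,\qquad K=[V,\hat BV,\dots,\hat B^{k-1}V].$$

**Lemma 7** *The determinant of $K$ is a nonzero polynomial in $\theta_1,\dots,\theta_k$ of degree at most $pk(k-1)$.*

*Proof* The entries of $\hat B^jV$ have degree at most $2j$, which gives the degree bound. If $k=1$, then $K=I_p$. If $k>1$, setting $\theta_k=0$ gives

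$$K=\begin{bmatrix}V'&\hat B'K'\\ I_p&0\end{bmatrix},$$

where the primes refer to the leading principal submatrix of $B$ of order $(k-1)p$. The determinant is then $\pm\det\hat B'\det K'$, which is a nonzero polynomial by induction. ∎

**Lemma 8** *Let $B\in\mathbb R^{n\times n}$ be symmetric positive definite. After a randomized preprocessing with an expected $O(n)$ multiplications by $B$ and $O(n^2)$ other operations, any system with the matrix $B$ can be solved exactly with $O(\sqrt n)$ multiplications and $O(n^{3/2})$ other operations. The storage is $O(n^{3/2})$.*

*Proof* Let $p$ be the least power of two with $p^2\ge n$. Extend $B$ by an identity block to order $p^2$, and take $k=p$. Draw the $\theta_j$ independently and uniformly from $\{1,\dots,2p^3\}$. By Lemma 7 and the Schwartz–Zippel lemma [24], $K$ is nonsingular with probability at least $1/2$. In that case

$$B^{-1}=\Delta KH^{-1}K^T\Delta,\qquad H=K^T\hat BK=[H_{i+j}]_{i,j=0}^{p-1},\qquad H_j=V^T\hat B^{j+1}V. \tag{20}$$

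A product of a vector with $V$, $V^T$, or $\Delta$ takes $O(n)$ operations. Thus $H_0,\dots,H_{2p-1}$ cost $2p^2$ multiplications by $B$ and $O(n^2)$ other operations. A product with $K^T$, or with $K$ by Horner's rule, costs $O(p)$ multiplications and $O(p^3)$ other operations. It remains to represent $H^{-1}$.

*(i) Orthogonal polynomials.* For polynomials $P(\lambda)=\sum_iP^{(i)}\lambda^i$ and $Q(\lambda)=\sum_jQ^{(j)}\lambda^j$ with $p\times p$ coefficients, define

$$[P,Q]=\sum_{i,j}(P^{(i)})^TH_{i+j}Q^{(j)}.$$

Starting with $P_{-1}=0$ and $P_0=I$, put $\sigma_{j,i}=[\lambda^iI,P_j]$, $N_j=\sigma_{j,j}$, and

$$P_{j+1}=\lambda P_j-P_j\alpha_j-P_{j-1}\beta_j, \tag{21}$$

where

$$\beta_0=0,\qquad \beta_j=N_{j-1}^{-1}N_j\quad(j\ge1),\qquad \alpha_j=N_j^{-1}(\sigma_{j,j+1}-\sigma_{j-1,j}\beta_j).$$

As long as the inverses exist, induction gives $\sigma_{j,i}=0$ for $i<j$. The monic polynomials $P_j$ are therefore mutually orthogonal, and $N_j=[P_j,P_j]$.

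Consequently, the $N_j$ are the successive block pivots of the positive semidefinite matrix $H$. The matrix $K$ is nonsingular exactly when $N_0,\dots,N_{p-1}$ are. If we meet a singular $N_j$, we draw $\Delta$ again. The expected number of attempts is at most two.

*(ii) Computation of $P_p$ and $P_{p-1}$.* By (21), there are $2p\times2p$ polynomial matrices $\Theta_{j,h}$ of degree at most $h$ such that

$$(P_{j+h},P_{j+h-1})=(P_j,P_{j-1})\Theta_{j,h},\qquad \Theta_{j,2h}=\Theta_{j,h}\Theta_{j+h,h}.$$

The block rows $S_{j,i}=(\sigma_{j,i},\sigma_{j-1,i})$ satisfy

$$S_{j+h,i}=\sum_{r=0}^hS_{j,i+r}\Theta_{j,h}^{(r)}. \tag{22}$$

For $h$ a power of two, we compute $\Theta_{j,h}$ recursively from the $S_{j,i}$ with $\max\{0,j-1\}\le i\le j+2h-1$. For $h=1$, the formulas for $\alpha_j$ and $\beta_j$ do this in $O(p^3)$ operations.

To obtain $\Theta_{j,2h}$, first compute $\Theta_{j,h}$. Next use (22) to find $S_{j+h,i}$ for $j+h-1\le i\le j+3h-1$. This needs only the available $S_{j,i}$ with $i\le j+4h-1$. Then compute $\Theta_{j+h,h}$ and multiply.

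Besides the two recursive calls, this takes $O(1)$ products of polynomial matrices of degree $O(h)$. By the fast Fourier transform and Strassen's algorithm [25], they cost $O(hp^{2.81}+p^2h\log(2h))$ operations. Starting with $S_{0,i}=(H_i,0)$, we thus obtain $P_p$, $P_{p-1}$, and $N_{p-1}$ in

$$O\big(p^4+p^{3.81}\log(2p)+p^3\log^2(2p)\big)=O(n^2)$$

operations, with $O(p^3)$ storage.

*(iii) Application of $H^{-1}$.* Denote the blocks of $H^{-1}$ by $Z_{ij}$, extended by zero outside $0\le i,j<p$. Orthogonality gives

$$Z(\lambda,\zeta):=\sum_{i,j}Z_{ij}\lambda^i\zeta^j=\sum_{j=0}^{p-1}P_j(\lambda)N_j^{-1}P_j(\zeta)^T.$$

The matrix $N_j\alpha_j=[P_j,\lambda P_j]$ is symmetric, and hence so is $\alpha_jN_j^{-1}$. Also $\beta_jN_j^{-1}=N_{j-1}^{-1}$ for $j\ge1$. Substituting (21) and telescoping, we get the Christoffel–Darboux identity

$$(\lambda-\zeta)Z(\lambda,\zeta)=X(\lambda)Y(\zeta)^T,$$

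where $X=(P_pN_{p-1}^{-1},\,-P_{p-1}N_{p-1}^{-1})$ and $Y=(P_{p-1},P_p)$.

Comparing coefficients gives $Z_{ij}=X^{(i+1)}(Y^{(j)})^T+Z_{i+1,j-1}$. For a vector $v$ with blocks $v_0,\dots,v_{p-1}\in\mathbb R^p$, it follows that

$$(H^{-1}v)_i=\sum_{r=0}^{p-1}X^{(i+1+r)}\sum_{j=r}^{p-1}(Y^{(j-r)})^Tv_j.$$

After reversing indices, these are two convolutions of a matrix sequence with a vector sequence. We store the Fourier transforms of the two matrix sequences during preprocessing. Each application of $H^{-1}$ then costs $O(p^3+p^2\log(2p))=O(n^{3/2})$ operations. Together with (20), this proves the lemma. ∎

The main result follows by combining the two constructions.

**Theorem 2** *Let $A$ be symmetric positive semidefinite, assume (A1) and (A2), and let $0<\varepsilon\le1/2$. There is a randomized algorithm in exact real arithmetic that returns $x\in\Omega$ with*

$$f(x)-\min_\Omega f\le\gamma(x)\le\varepsilon\,\gamma(x^0).$$

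*It uses an expected $O(n\log(1/\varepsilon))$ multiplications by $A$ and $O(n^2\log(1/\varepsilon))$ other operations, and it stores $O(n^{3/2})$ numbers. The constants are independent of $A$ and $b$. The random choices affect only the cost.*

*Proof* Compute $G$ from Lemma 3. If $G=0$, then $x^0$ is optimal. Otherwise, start with $x^0\in\mathcal N(2G/s)$ and perform $k=\lceil\log_2(32\nu/\varepsilon)\rceil$ stages. By Theorem 1 and Lemma 3, the result satisfies

$$\gamma(x)\le32\nu G\,2^{-k}\le\varepsilon\gamma(x^0).$$

In each stage, apply Lemma 8 to $B=I+W^TAW/\mu$. A multiplication by $B$ takes one multiplication by $A$ and $O(n)$ other operations. The preprocessing and the $O(\sqrt n)$ solves thus take an expected $O(n)$ multiplications and $O(n^2)$ other operations. The normalization and the rest of Algorithm 1 fit within the same bounds. ∎

## 7 Separable and equality constraints

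Consider now the feasible problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega,\quad Cx=c, \tag{23}$$

with optimal value $f^*$. In [7], equality constraints are treated by augmented Lagrangians with a fixed penalty, which keeps the spectrum of the Hessian under control. Theorem 2 does not depend on the spectrum, so a single large penalty suffices here. We need neither independent rows of $C$ nor a feasible point in the interior of $\Omega$.

**Theorem 3** *Under the assumptions of Theorem 2, suppose that (23) is feasible and that we are given positive numbers*

$$\Phi\ge\max_\Omega f-\min_\Omega f,\qquad \Psi\ge\max_{x\in\Omega}\|Cx-c\|.$$

*Then one can find $x\in\Omega$ with*

$$f(x)\le f^*+\varepsilon\Phi,\qquad \|Cx-c\|\le\varepsilon\Psi \tag{24}$$

*using an expected $O(n\log(1/\varepsilon))$ multiplications by each of $A$, $C$, and $C^T$, and $O(n^2\log(1/\varepsilon))$ other exact operations.*

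*Proof* Let $\varrho=4\Phi/(\varepsilon\Psi)^2$ and $f_\varrho(x)=f(x)+\frac\varrho2\|Cx-c\|^2$. Denote the gap function of $f_\varrho$ on $\Omega$ by $\gamma_\varrho$.

For $z\in\Omega$, the point $x^0+(x^0-z)/(8\nu)$ belongs to $\Omega$ by Lemma 3 and (2). The convexity of $f$ then gives $\gamma(x^0)\le8\nu\Phi$. Consequently,

$$\gamma_\varrho(x^0)\le8\nu\Phi+2\varrho\Psi^2\le16\nu\Phi/\varepsilon^2.$$

Apply Theorem 2 to $f_\varrho$ with tolerance $\varepsilon^3/(16\nu)$. Since $\min_\Omega f_\varrho\le f^*$, the output satisfies $f_\varrho(x)\le f^*+\varepsilon\Phi$. This proves the first inequality in (24). It also gives $\frac\varrho2\|Cx-c\|^2\le2\Phi$, which is the second. ∎

Let $\operatorname{nnz}(C)$ denote the number of nonzero entries of $C$, and let $C_i$ be its $i$-th column.

**Corollary 1** *Consider a feasible linear program*

$$\min\{-b^Tx:\ Cx=c,\ l\le x\le u\}$$

*with $n$ variables, finite bounds $l<u$, and nonzero $b$ and $C$. Put*

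$$\Phi=\sum_i|b_i|(u_i-l_i),\qquad \Psi=\sum_i\|C_i\|(u_i-l_i).$$

*For $0<\varepsilon\le1/2$, a point $l\le x\le u$ satisfying (24) can be found in an expected*

$$O\big(n\,(n+\operatorname{nnz}(C))\log(1/\varepsilon)\big)$$

*exact operations.*

*Proof* Apply Theorem 3 with $A=0$ and $x^0=(l+u)/2$. The bound $\Psi$ is valid because $Cx-c=C(x-\hat x)$ for any feasible $\hat x$. ∎

Theorem 3 also covers spherical constraints of arbitrary dimension. After translation and scaling, such a constraint reads $\|\xi\|\le1$. It is equivalent to the existence of numbers $\chi_j$ with

$$\xi_j^2\le\chi_j\le1,\qquad \sum_j\chi_j=1.$$

Each pair $(\xi_j,\chi_j)$ is a two-dimensional block with barrier $-\log(\chi_j-\xi_j^2)-\log(1-\chi_j)$, parameter $\nu=2$, and center $(0,1/2)$. The number of variables at most doubles. With $\Phi$ and $\Psi$ taken for the extended problem, the output satisfies $\|\xi\|^2\le1+\varepsilon\Psi$.

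## 8 Comments and conclusions

Under (A1) and (A2), one digit of accuracy for problem (1) costs, in expectation, a constant multiple of $n$ conjugate gradient steps. No assumption is made on the positive eigenvalues of the Hessian, on strict complementarity, or on the sparsity pattern. The bound complements the spectral estimates of [7], which remain better for well conditioned problems.

The number of multiplications cannot be reduced by a power of $n$. Even without constraints, randomized algorithms need $n$ multiplications, up to logarithmic factors, to reach inverse polynomial accuracy on matrices with polynomial condition number [3]. We prove no lower bound on the remaining operations.

Like the finite termination of conjugate gradients, our results concern exact arithmetic. The Krylov matrix $K$ can be very ill conditioned, and we claim neither numerical stability nor a corresponding bound on bit operations. The constants are not optimized, and we have not implemented the algorithm. Theorem 1 does not use the Krylov representation, so it can be combined with any exact solver for $I+M$.

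Two questions remain open. One is whether the storage can be reduced from $O(n^{3/2})$ to $O(n)$ at the same cost. The other is whether the bit complexity obtained for linear systems in [13] extends to separable constraints.
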